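\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb,cite}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\mc}[1]{\binom{m+#1-1}{#1}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\pagestyle{plain}
\title{Exact Community Recovery for Early Vertices and Hubs in a Preferential Attachment Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The probability of misclassifying an early vertex is determined, including its leading constant, for the preferential attachment graph with communities. As in the work of Hajek and Sankagiri, the arrival order is known and the degree growth rates $\theta_1<\cdots<\theta_r$ of the communities are distinct. If every vertex brings $m$ edges, the least error probability for vertex $\tau$, given the whole graph on $T$ vertices, is asymptotic to a constant times $(\tau/T)^{m\theta_2}\ln^m(T/\tau)$. The constant is expressed through a Kullback--Leibler divergence between two random trees, and a linear time message passing rule comes arbitrarily close to it. Two thresholds for exact recovery are derived. The first $k$ labels can be recovered with high probability if and only if $k^{1+m\theta_2}=o(T^{m\theta_2}/\ln^m T)$, with or without the arrival order. The labels of all vertices of degree at least $b\ln T$ can be recovered if $b>1/I$ and cannot if $b<1/I$, where $I$ is a Chernoff information.
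\end{abstract}

\section{Introduction}

Community detection asks for the hidden labels of the vertices of a graph, given its edges. For the stochastic block model, the version of the problem that allows no errors has a precise answer: the degrees must be logarithmic, and the threshold constant is set by a Chernoff type divergence \cite{ABH,MNS15,AS}. In a preferential attachment graph \cite{BA}, most vertices have bounded degree, so some errors are unavoidable. The early vertices and the hubs, however, have many neighbors. It is natural to ask how reliably they can be classified, and how many of them can be classified without a single error.

Hajek and Sankagiri \cite{HS} studied recovery for Jordan's preferential attachment model with communities \cite{Jordan}. Their main result \cite[Proposition 8]{HS} assumes that the communities have distinct degree growth rates. It concerns Algorithm C, which classifies a vertex from the arrival times of its children, and a simpler rule based on degree. For vertex $\tau$ in a graph of $T$ vertices, the error probability of each rule is a function of $\tau/T$ plus a term that is $o(1)$, uniformly for $\tau\ge\delta T$. For $\tau=o(T)$ they show that the error probability can be made to vanish, but give no rate \cite[Proposition 9]{HS}. They also derive a message passing algorithm and evaluate it by simulation.

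This paper works under the same assumptions. For early vertices it replaces the additive $o(1)$ by a factor $1+o(1)$, and it treats the best estimator based on the whole graph. Let $m$ be the out degree, let $\theta_1<\cdots<\theta_r$ be the growth rates, let $\rho_2$ be the prior probability of label 2, and put $\kappa=m\theta_2$ and $\Delta=\theta_2-\theta_1$. The results involve two divergences $D$ and $I$, defined in Section \ref{sec:testing}.
\begin{enumerate}
\item As $\tau\to\infty$ and $T/\tau\to\infty$, at arbitrary relative speeds, the least error probability for vertex $\tau$ is asymptotic to
\[
\frac{\rho_2}{m!}\left(\frac{m\Delta}{D}\ln\frac T\tau\right)^m\left(\frac\tau T\right)^{\kappa}.
\]
Message passing, with a small bias in its last step, comes arbitrarily close to this. Algorithm C has the optimal order, but in general not the optimal constant (Proposition \ref{prop:main}).
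\item Let $k_T=(T^\kappa/\ln^mT)^{1/(1+\kappa)}$. The largest probability of recovering all of the first $yk_T$ labels tends to $\exp(-Ay^{1+\kappa})$, where $A$ is given in terms of $D$. The scale $k_T$ is unchanged if the arrival order is hidden (Proposition \ref{prop:first}).
\item Exact recovery of all vertices of degree at least $b\ln T$ has a sharp threshold at $b=1/I$, which the message passing algorithm of \cite{HS} attains (Proposition \ref{prop:hubs}).
\end{enumerate}

The first formula has a simple explanation. The typical error occurs at a vertex with label 2 that happens to have very few children. This shortage favors label 1 by $m\Delta\ln(T/\tau)$ nats. Each child, together with the part of the graph behind it, returns $D$ nats on average. An error therefore occurs when there are fewer than $(m\Delta/D)\ln(T/\tau)$ children.

There are two obstacles to a proof. The relevant events can have polynomially small probability, so the couplings in total variation used in \cite{HS} do not resolve them. Also, the usual converse for block models reveals all other labels to the estimator, and here this gives the wrong constant, because a typical child has bounded degree. We reveal only distant labels, and show that they carry no additional information in the limit.

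\paragraph{Organization of the paper}
Section \ref{sec:prelim} defines the model and gives estimates, accurate on rare events, for the children of a vertex and their neighborhoods. Section \ref{sec:alg} describes the algorithms. Section \ref{sec:testing} studies the testing problem associated with a single child, and Section \ref{sec:genie} contains the tools for the converses. The main results are stated and proved in Sections \ref{sec:scaling} and \ref{sec:exact}. The supporting propositions are proved in the appendices.

\paragraph{Related work}
Apart from \cite{HS}, the closest work is that of Wang and Wang \cite{WW}. They consider a related model with independent edge indicators and hidden arrival order. They show that hubs can be recovered exactly from the degrees of their neighbors above a large multiple of $\ln T$, and cannot be recovered below a small multiple of $\ln T$. Proposition \ref{prop:hubs} locates such a threshold exactly, for the model of \cite{HS} with known order. Algorithm N below uses their idea of examining neighbor degrees. Recovery of hubs of polynomial degree in a planted forest model is treated in \cite{WX}, and inference for recursive trees with communities in \cite{BV}.

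The limit tree used here is a version with labels of the P\'olya point tree \cite{BBCS}; local limits for the present model are obtained in \cite{ABBP}. We need a large deviation form of local convergence, which is proved directly. Bounding the error by means of a genie follows \cite{ABH,AS}.

Whether distant labels help on a tree has been studied for block models in \cite{MNS16,ACGP,YP,GP}, under the name of boundary irrelevance. Our proof of this property compares channels through conditional variances, as in the $\chi^2$ description of the less noisy order \cite{MP}. It then applies the sliding method \cite{BN}, in a manner reminiscent of threshold saturation \cite{KRU}.

\section{Preliminaries and asymptotics at a single vertex}\label{sec:prelim}

\subsection{The preferential attachment model with communities}

The parameters are integers $m\ge1$ and $r\ge2$, a positive probability vector $\rho$ on $[r]$, an $r\times r$ matrix $\beta$ with positive entries, and an initial graph $G_{t_o}$ on $[t_o]$ with $mt_o$ edges and fixed labels. Each vertex $t>t_o$ receives a label $\ell_t$ with law $\rho$, independently of the past, and is the tail of $m$ new edges. Their heads are chosen independently from $[t-1]$. Vertex $y$ is chosen with probability proportional to $\beta_{\ell_t\ell_y}$ times its degree in $G_{t-1}$.

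A half edge carries the label of the vertex incident to it. Let $\eta_{t,v}$ be the fraction of the $2mt$ half edges of $G_t$ that have label $v$. By \cite{Jordan} (see \cite[Proposition 1]{HS}), $\eta_t$ converges almost surely to the unique probability vector $\eta^*$ with $h(\eta^*)=0$, where
\[
h_v(\eta)=\rho_v+\eta_v\sum_u\frac{\rho_u\beta_{uv}}{(\beta\eta)_u}-2\eta_v .
\]
Put $\theta_{uv}=\beta_{uv}/(2(\beta\eta^*)_u)$ and $\theta_v=\sum_u\rho_u\theta_{uv}$. Then
\begin{equation}\label{eq:ident}
\sum_v2\theta_{uv}\eta_v^*=1,\qquad \rho_v=2\eta^*_v(1-\theta_v),
\end{equation}
so $0<\theta_v<1$. As in \cite[Section V]{HS}, \emph{the rates $\theta_v$ are assumed to be distinct}. We number the labels so that $\theta_1<\cdots<\theta_r$.

An estimator observes $G_T$, including the vertex indices, and knows the parameters. Only the labels of vertices $\tau>t_o$ are to be estimated. The initial labels are not used by our algorithms, but the converses allow their use.

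The \emph{position} of vertex $t$ is $x_t=t/T$, and $s$ always denotes $\ln(T/\tau)$. An edge $e$ outside $G_{t_o}$ has tail $t_e$ and head label $\sigma_e$, and we put $x_e=t_e/T$. The sets of such edges into and out of $\tau$ are $\partial\tau$ and $\wp\tau$. Their other endpoints are the children and parents of $\tau$. Let $N_\tau=|\partial\tau|$.

The letters $c,C$ denote positive constants. They may depend on the parameters and on quantities declared fixed, but not on $T$, $\tau$ or the number of children. A probability is \emph{negligible} if it is $O(T^{-K})$ for every $K$.

\subsection{The label sequence}

For $t>t_o$, let $\omega_t\in[r]^{m+1}$ list $\ell_t$ and the head labels of the $m$ edges out of $t$. The sequence $\omega=(\omega_t)$ determines $(\eta_t)$. For $z=(u,v_1,\ldots,v_m)$ put $\pi_z=\rho_u\prod_i(2\theta_{uv_i}\eta^*_{v_i})$. The following quantitative form of Jordan's theorem is proved in Appendix \ref{app:env}.

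\begin{proposition}[Regularity of the label sequence]\label{prop:env}
There are $\gamma\in(0,1)$ and an integer $R=R(\omega)>t_o$ with $\PP\{R>t\}\le C\exp(-t^\gamma)$ such that, for all $t\ge R$ and all $v$ and $z$,
\[
|\eta_{t,v}/\eta^*_v-1|\le t^{-\gamma}/2,\qquad \big|\#\{i\le t:\omega_i=z\}-\pi_zt\big|\le t^{1-\gamma}.
\]
\end{proposition}

Call $\omega$ \emph{regular} if $R\le\exp(\sqrt{\ln T})$. This fails with negligible probability.

\subsection{The number of children}

For a fixed constant $R_0$, let $\calA_\tau$ be the event that $R\le\max\{\tau-1,R_0\}$ and all children of $\tau$ arrive after time $\sqrt T$. Let $c_0=(1-\theta_r)/4$. The next proposition is proved in Appendix \ref{app:count}.

\begin{proposition}[Probability of few children]\label{prop:count}
Fix $v\in[r]$ and $K>0$.

(a) For fixed $a\ge0$, all $\tau>t_o$ and all $n\le K\ln T$,
\[
\EE\Big[\one\{\ell_\tau=v,N_\tau=n\}\prod_{e\in\partial\tau}x_e^a\Big]\le C\mc{n}e^{-m\theta_vs}\Big(\frac{\theta_v}{\theta_v+a}\Big)^n .
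\]

(b) Fix $J$, and let $\tau_1,\ldots,\tau_J$ be distinct, with $\tau_i\to\infty$ and $s_i=\ln(T/\tau_i)\to\infty$. Uniformly in $n_i\le Ks_i$,
\[
\PP\{\ell_{\tau_i}=v,\ N_{\tau_i}=n_i\text{ for all }i\}\sim\prod_{i=1}^J\rho_v\mc{n_i}e^{-m\theta_vs_i}.
\]
This remains true if the event is intersected with $\bigcap_i\calA_{\tau_i}$.

(c) For fixed $\tau>t_o$ there are $R_0$ and $c$ such that $\PP\{\ell_\tau=v,N_\tau=n,\calA_\tau\}\ge c\mc{n}e^{-m\theta_vs}$ for large $T$ and $n\le K\ln T$.

(d) Fix $\delta>0$. Uniformly over regular $\omega$, outside an event of negligible conditional probability, all vertices after $t_o$ have degree at most $T^{1-c_0}$, and all vertices after $\delta T$ have degree at most $\ln^2T$.
\end{proposition}

Let $\calE$ be the event that $\omega$ is regular and $N_\tau\le T^{1-c_0}$ for all $\tau>t_o$. Its complement has negligible probability.

\subsection{The branches at a vertex and the limit tree}

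The \emph{branch} $B^d_e$ of an edge $e$ consists of the root $t_e$ and all edges of $G_T-e$ having an endpoint at distance less than $d$ from $t_e$ in $G_T-e$. Its vertices are marked with their positions and labels. Call $e$ \emph{$d$-clean} if $B_e^d$ is a tree that contains neither the head of $e$ nor an initial vertex.

Branches are approximated by the following branching process. Each vertex has a position $y\in(0,1]$, a label $v$, and a kind $j\in\{0,1\}$. Kind 0 means that the vertex was reached from one of its parents, and kind 1 that it was reached from one of its children. It produces, independently, two sorts of successors.
\begin{itemize}
\item \emph{Children}, of kind 0. A pure birth process with rate $\theta_v$ per individual is started from $m+j$ individuals and run for time $\ln(1/y)$. A birth at time $s'$ gives a child at position $ye^{s'}$, which has label $u$ with probability $\rho_u\theta_{uv}/\theta_v$. Thus children $(x_i,u_i)$ with $y<x_1<\cdots<x_n\le1$ have density
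\begin{equation}\label{eq:children}
n!\binom{m+j+n-1}{n}y^{(m+j)\theta_v}\prod_{i=1}^n\rho_{u_i}\theta_{u_iv}x_i^{\theta_v-1}.
\end{equation}
\item \emph{Parents}, of kind 1. There are $m-1+j$ of them. Their positions and labels $(x,w)$ are independent, with density
\begin{equation}\label{eq:parents}
\rho_w\theta_{vw}\,y^{\theta_w-1}x^{-\theta_w},\qquad 0<x<y .
\end{equation}
The total mass is one by \eqref{eq:ident}.
\end{itemize}
Let $\QQ_v$ be the law of the tree whose root has kind 0 and has position and label $(x,\ell)$ with density $\rho_\ell\theta_{\ell v}x^{\theta_v-1}$ on $(0,1]\times[r]$. It describes a typical child of an early vertex with label $v$. We write $\QQ_v[\cdot]$ for expectation.

The next proposition, proved in Appendix \ref{app:product}, says that on the exponential scale the branches at a vertex behave like independent samples from $\QQ_v$.

\begin{proposition}[Product formula for branches]\label{prop:product}
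Fix $v$, $d\ge0$, $K\ge1$, $a>-\theta_v$ and $\xi>0$. Let $g_0$ be a fixed function of the marked tree up to depth $d$, with values in $[0,K]$ and continuous in the positions. Put $g=x^ag_0$, where $x$ is the position of the root. Let $g_e$ be any random variables such that $0\le g_e\le Kx_e^a$, and $g_e=g(B_e^d)$ whenever $e$ is $d$-clean. The following hold for large $T$, all regular $\omega$, and all $\tau>t_o$ with $\ell_\tau=v$.

(a) For $n\le T^{1-c_0}$,
\[
\EE\Big[\one\{N_\tau=n\}\prod_{e\in\partial\tau}g_e\,\Big|\,\omega\Big]\le C\mc{n}\Big(\frac{\tau\vee R}{T}\Big)^{m\theta_v}(\QQ_v[g]+\xi)^n .
\]

(b) Fix $\delta\in(0,1)$ and suppose $g=0$ when $x\le\delta$. If $\delta T/2\le\tau\le\delta T$ and $n\le K\ln T$, the same expectation is at least $c(\QQ_v[g]-\xi)_+^n$.
\end{proposition}

Since $R$ has finite moments, averaging (a) over $\omega$ gives, for every $n$,
\begin{equation}\label{eq:product}
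\EE\Big[\one\{\ell_\tau=v,N_\tau=n,\calE\}\prod_{e\in\partial\tau}g_e\Big]\le C\mc{n}e^{-m\theta_vs}(\QQ_v[g]+\xi)^n .
\end{equation}

\section{The recovery algorithms}\label{sec:alg}

\paragraph*{\bf Algorithm MP$(d,\epsilon)$}
We write the synchronous message passing equations of \cite[Section VII]{HS} in multiplicative form. Start from $\nu_e^0(v)=\theta_vx_e^{\theta_v}$ and $\mu^0_e(v)=1$, and let
\[
\Lambda^d_y(v)=\rho_vx_y^{m\theta_v}\prod_{e\in\partial y}\nu^d_e(v)\prod_{e\in\wp y}\mu^d_e(v).
\]
For an edge $e$ from $t$ to $y$, the updates are
\begin{equation}\label{eq:MP}
\nu_e^{d+1}(v)=x_e^{\theta_v}\sum_u\theta_{uv}\frac{\Lambda^d_t(u)}{\mu^d_e(u)},\qquad
\mu_e^{d+1}(u)=\sum_v\theta_{uv}x_e^{\theta_v}\frac{\Lambda^d_y(v)}{\nu^d_e(v)} .
\end{equation}
At initial vertices, \cite{HS} uses a different factor in place of $x_y^{m\theta_v}$; nothing below depends on that choice. The output is
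\[
\hat\ell_\tau=\arg\max_v\ e^{-\epsilon m\theta_vs}\Lambda^d_\tau(v).
\]
For $\epsilon=0$ this is the algorithm of \cite{HS}, stopped after $d$ rounds. Each round takes $O(T)$ arithmetic operations. On every graph, \eqref{eq:MP} implies
\begin{equation}\label{eq:bounded}
\ln\frac{\nu_e^d(w)}{\nu_e^d(v)}=(\theta_w-\theta_v)\ln x_e+O(1),\qquad \ln\frac{\mu_e^d(w)}{\mu_e^d(v)}=O(1).
\end{equation}

\paragraph*{\bf Algorithm C}
This is MP$(0,0)$. It is the rule of \cite{HS} based on children, with the log likelihood denoted there by $\lambda^C_\tau$.

\paragraph*{\bf Algorithm N}
This rule (``N'' for ``neighbors'') uses neither arrival times nor edge directions. Let $p_v(M)$ be the $\QQ_v$-probability that the root has more than $M$ children. Given $(x,\ell)$, the number of children is a sum of $m$ independent geometric variables. It exceeds $M$ with probability between $(1-x^{\theta_\ell})^{M+1}$ and $m(1-x^{\theta_\ell})^{M/m}$. Integration gives $p_v(M)\asymp M^{-\theta_v/\theta_r}$, so we can fix $M$ for which the numbers $p_v(M)$ are distinct.

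Fix a large constant $K$. A vertex of degree at most $K\ln T$ is given label 1. For any other vertex, compute the fraction of its incident edges whose other endpoint has degree greater than $m+M$. Output the $v$ for which $p_v(M)$ is nearest to this fraction.

\section{Hypothesis testing for the limit tree}\label{sec:testing}

Let $Q_v$ be the law of the tree under $\QQ_v$ after the labels are erased; positions are kept. Define
\begin{equation}\label{eq:DI}
D=D(Q_2\|Q_1),\qquad I=\min_{v\ne w}\ \max_{0\le a\le1}\Big(-\ln\int (dQ_v)^{1-a}(dQ_w)^a\Big).
\end{equation}
The parameter $v$ affects only the law of the root $(x,\ell)$. Hence the log likelihood ratio of $w$ against $v$, for any observation $\calF$ that includes $x$, is
\begin{equation}\label{eq:LLR}
(\theta_w-\theta_v)\ln x+\ln\QQ_v\big[\theta_{\ell w}/\theta_{\ell v}\,\big|\,\calF\big].
\end{equation}
The second term is bounded, uniformly in $\calF$. We use three observations.
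\begin{itemize}
\item The whole unlabeled tree gives $L_{wv}=\ln(dQ_w/dQ_v)$.
\item The unlabeled tree up to depth $d$, omitting the vertices of kind 1 at depth $d$, gives $L^d_{wv}$.
\item The whole unlabeled tree, together with all labels at depth at least $d$, gives $\bar L^d_{wv}$.
\end{itemize}

By \eqref{eq:children} and \eqref{eq:parents}, the $\QQ_v$-density of the labeled tree up to depth $d$ is
\begin{equation}\label{eq:density}
\theta_{\ell v}x^{\theta_v}\prod_{y:\ \mathrm{depth}<d}\rho_{\ell_y}x_y^{m\theta_{\ell_y}}\prod_{y\to y'}\theta_{\ell_y\ell_{y'}}x_y^{\theta_{\ell_{y'}}}
\end{equation}
times a factor involving neither $v$ nor the labels at depth less than $d$. The last product is over the edges of the tree, directed from child to parent. By the branching property, $\bar L^d_{wv}$ is obtained by summing \eqref{eq:density} over the labels at depth less than $d$, for $w$ and for $v$, and taking the logarithm of the ratio.

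Similarly, summing \eqref{eq:children} and \eqref{eq:parents} over labels one generation at a time gives the recursion \eqref{eq:MP}. Here $\nu^0$ is the likelihood of the position of a child, and $\mu^0$ stands for an unobserved parent. Therefore
\begin{equation}\label{eq:MPexact}
\ln\big(\nu^d_e(w)/\nu^d_e(v)\big)=L^d_{wv}(B^d_e)\quad\text{if $e$ is $d$-clean.}
\end{equation}
Both $L^d_{wv}$ and $\bar L^d_{wv}$ are functions of the marked tree up to depth $d$, continuous in the positions. By martingale convergence, $L^d_{wv}\to L_{wv}$ almost surely. The following is proved in Appendix \ref{app:boundary}.

\begin{proposition}[Distant labels do not help]\label{prop:boundary}
As $d\to\infty$, $\bar L^d_{wv}\to L_{wv}$ in $\QQ_v$-probability.
\end{proposition}

Put $D_d=\QQ_2[L^d_{21}]$ and $\bar D_d=\QQ_2[\bar L^d_{21}]$. Define $I_d$ and $\bar I_d$ from the same observations as in \eqref{eq:DI}. By data processing, \eqref{eq:LLR} and dominated convergence,
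\[
D_d\uparrow D,\qquad \bar D_d\downarrow D,\qquad I_d\uparrow I,\qquad I\le\bar I_d .
\]
At depth zero these quantities are elementary:
\[
D_0=\ln\frac{\theta_2}{\theta_1}-\frac{\Delta}{\theta_2},\qquad
\bar D_0=\sum_u\frac{\rho_u\theta_{u2}}{\theta_2}\ln\frac{\theta_{u2}}{\theta_{u1}}-\frac\Delta{\theta_2},
\]
\[
\QQ_v\big[e^{aL^0_{wv}}\big]=\frac{\theta_v^{1-a}\theta_w^a}{(1-a)\theta_v+a\theta_w},\qquad
\QQ_v\big[e^{a\bar L^0_{wv}}\big]=\frac{\sum_u\rho_u\theta_{uv}^{1-a}\theta_{uw}^a}{(1-a)\theta_v+a\theta_w}.
\]
In particular, $D$ and $I$ are positive and finite. If $\beta$ has rank one, then $D=D_0$ and $I=I_0$.

\begin{remark}\label{rmk:strict}
If the first two columns of $\beta$ are proportional, then $D_0=D=\bar D_0$. Otherwise $D_0<D<\bar D_0$. To see the first inequality, note that the root label then has different laws under $\QQ_1$ and $\QQ_2$. Negative binomial laws of the same order with distinct parameters are linearly independent. So, given $x<1$, the number of children of the root also has different laws. For the second inequality, the posterior of the root label has full support, so $\theta_{\ell2}/\theta_{\ell1}$ is not a function of the unlabeled tree.
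\end{remark}

\section{Estimation with side information}\label{sec:genie}

Fix $d\ge1$ and $\delta\in(0,1)$. A tree is \emph{$\delta$-small} if it has at most $1/\delta$ vertices, all with position greater than $\delta$. An edge $e$ is \emph{usable} if it is $(2d+1)$-clean and $B_e^{2d+1}$ is $\delta$-small. Let $\chi$ be a function of the tree up to depth $2d+1$, with values in $[0,1]$ and continuous in the positions, that equals 1 on $2\delta$-small trees and 0 on trees that are not $\delta$-small. For fixed $d$, $\chi\to1$ almost surely under each $\QQ_v$ as $\delta\to0$.

Let $U_\tau$ consist of $\tau$ and the vertices at depth less than $d$ in the branches of the usable edges of $\partial\tau$. This set is determined by $G_T$. A genie reveals $\calG_\tau$, which consists of $G_T$ and all labels outside $U_\tau$. Put
\[
\Xi_\tau(w,v)=\ln\frac{\PP\{\ell_\tau=w\,|\,\calG_\tau\}}{\PP\{\ell_\tau=v\,|\,\calG_\tau\}} .
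\]
Let $\bar L_{wv}(e)=\bar L^d_{wv}(B^d_e)$ if $e$ is usable, and $\bar L_{wv}(e)=\bar L^0_{wv}(B^0_e)$ otherwise. The next proposition is proved in Appendix \ref{app:posterior}.

\begin{proposition}[Posterior odds]\label{prop:posterior}
Fix $d,\delta,K,R_0$. For large $T$ and $t_o<\tau\le\delta T$, on the event $\calA_\tau\cap\{N_\tau\le K\ln T\}$,
\[
\Big|\,\Xi_\tau(w,v)+m(\theta_w-\theta_v)s-\sum_{e\in\partial\tau}\bar L_{wv}(e)\Big|\le C .
\]
\end{proposition}

The following lemma turns unfavorable odds at one vertex into a converse for a set of vertices.

\begin{lemma}\label{lem:flip}
Let $H\subset\{t_o+1,\ldots,T\}$ be determined by $G_T$, and let $v\ne w$ and $z>0$. Call $\tau$ \emph{misleading} if $U_\tau\cap H=\{\tau\}$, $\ell_\tau=v$ and $\Xi_\tau(w,v)\ge z$. For every estimator,
\[
\PP\{\hat\ell=\ell\text{ on }H,\text{ and some vertex is misleading}\}\le e^{-z}.
\]
\end{lemma}
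\begin{proof}
We may assume the estimator is deterministic. Let $E_\tau$ be the event that $U_\tau\cap H=\{\tau\}$, $\Xi_\tau(w,v)\ge z$, $\hat\ell_\tau=v$, and $\hat\ell=\ell$ on $H\setminus\{\tau\}$. It is determined by $\calG_\tau$, so $\PP\{E_\tau,\ell_\tau=v\}\le e^{-z}\PP\{E_\tau,\ell_\tau=w\}$. On $E_\tau\cap\{\ell_\tau=w\}$, vertex $\tau$ is the only error in $H$. These events are therefore disjoint, and summing over $\tau$ proves the lemma.
\end{proof}

\section{Performance scaling for early vertices}\label{sec:scaling}

Let $p^*_{\tau,T}$ be the least probability of error for estimating $\ell_\tau$ from $G_T$. Recall that $\kappa=m\theta_2$, $\Delta=\theta_2-\theta_1$ and $s=\ln(T/\tau)$.

\begin{proposition}[Exact asymptotics of the error probability]\label{prop:main}
In (a)--(c), let $\tau\to\infty$ and $T/\tau\to\infty$.

(a) The least error probability satisfies
\[
p^*_{\tau,T}\sim\frac{\rho_2}{m!}\Big(\frac{m\Delta s}{D}\Big)^me^{-\kappa s}.
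\]

(b) For every $\zeta>0$ there are fixed $d$ and $\epsilon$ such that MP$(d,\epsilon)$ has error probability at most $(1+\zeta+o(1))p^*_{\tau,T}$.

(c) The error probability of Algorithm C is asymptotic to $(D/D_0)^mp^*_{\tau,T}$.

(d) For fixed $\tau>t_o$, $p^*_{\tau,T}\asymp T^{-\kappa}\ln^mT$ as $T\to\infty$.
\end{proposition}

By Remark \ref{rmk:strict}, Algorithm C is asymptotically optimal if and only if the first two columns of $\beta$ are proportional. The proof compares the error event with
\[
F_\tau(\alpha)=\{\ell_\tau=2,\ N_\tau\le\alpha s\}
\]
by means of two lemmas.

\begin{lemma}\label{lem:upper}
Fix $d\ge0$, $\epsilon>0$ and $\alpha>(1+\epsilon)m\Delta/D_d$. For large $T$ and all $\tau>t_o$, the probability that MP$(d,\epsilon)$ errs at $\tau$ and $F_\tau(\alpha)$ does not occur is at most $Ce^{-\kappa s}$.
\end{lemma}
\begin{proof}
We may work on $\calE$. Consider true label $v$ and output $w\ne v$. By \eqref{eq:bounded}, this error requires
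\[
\sum_{e\in\partial\tau}\ln\frac{\nu_e^d(w)}{\nu^d_e(v)}\ge z-C,\qquad\text{where } z=(1+\epsilon)m(\theta_w-\theta_v)s .
\]
Let $\psi(a)=\QQ_v[\exp(aL^d_{wv})]$. This function is finite and strictly convex on a neighborhood of $[0,1]$, and $\psi(0)=\psi(1)=1$. Fix $a\ge0$ in that neighborhood and $\xi>0$. By Markov's inequality, \eqref{eq:product}, \eqref{eq:bounded} and \eqref{eq:MPexact},
\begin{equation}\label{eq:chernoff}
\PP\{\ell_\tau=v,\hat\ell_\tau=w,N_\tau=n,\calE\}\le C\mc{n}e^{-m\theta_vs-az}(\psi(a)+\xi)^n .
\end{equation}
This bound also holds for $\epsilon=0$.

If $w>v$, take $a=1/(1+\epsilon)$ and $\xi<1-\psi(a)$. The sum of \eqref{eq:chernoff} over $n$ is at most $Ce^{-m\theta_ws}\le Ce^{-\kappa s}$.

If $w<v$, fix $\alpha'$ such that $D'=(1+\epsilon)m(\theta_v-\theta_w)/\alpha'$ lies in $(0,-\psi'(0))$. For $n>\alpha's$ we have $-z\le D'n$. Choose $a$ and then $\xi$ so small that $e^{aD'}(\psi(a)+\xi)<1$. The sum of \eqref{eq:chernoff} over $n>\alpha's$ is then at most $Ce^{-m\theta_vs}\le Ce^{-\kappa s}$. For $v=2$ we have $-\psi'(0)=D_d$, so we may take $\alpha'=\alpha$, and the remaining event is $F_\tau(\alpha)$. For $v\ge3$, Proposition \ref{prop:count}(a) gives
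\[
\PP\{\ell_\tau=v,N_\tau\le\alpha's\}\le C(1+s)^me^{-m\theta_vs}\le Ce^{-\kappa s}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lower}
Fix $0<\alpha<m\Delta/D$ and $R_0$. There are $d,\delta,c$ such that, for all $\tau>t_o$ with $s$ sufficiently large,
\[
\PP\{F_\tau(\alpha),\ \calA_\tau,\ \Xi_\tau(1,2)<cs\}\le Ce^{-\kappa s}.
\]
\end{lemma}
\begin{proof}
Choose $D'$ with $D<D'<m\Delta/\alpha$. By \eqref{eq:LLR} there is a constant $C_1$ with $\bar L^d_{21}\le C_1$ for all $d$. The function $f=\chi\bar L^d_{21}+(1-\chi)C_1$ is bounded and continuous in the positions. Since $\bar D_d\to D$, we can choose $d$ and then $\delta$ so that $\QQ_2[f]<D'$. Put $f_e=f(B_e^{2d+1})$ if $e$ is $(2d+1)$-clean, and $f_e=C_1$ otherwise. Then $\bar L_{21}(e)\le f_e$ for every $e$.

For suitable small $a,\xi>0$ we have $e^{-aD'}(\QQ_2[e^{af}]+\xi)<1$. Applying \eqref{eq:product} to $e^{af}$ and summing over $n$ gives
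\[
\PP\Big\{\ell_\tau=2,\ \sum_{e\in\partial\tau}f_e>D'N_\tau\Big\}\le Ce^{-\kappa s}.
\]
Outside this event, on $F_\tau(\alpha)\cap\calA_\tau$, Proposition \ref{prop:posterior} gives $\Xi_\tau(1,2)\ge(m\Delta-\alpha D')s-C$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
We have $\sum_{n\le N}\mc{n}=\binom{m+N}{m}$. Thus Proposition \ref{prop:count}(b) gives, for each $\alpha>0$,
\begin{equation}\label{eq:F}
\PP\{F_\tau(\alpha)\}\sim\PP\{F_\tau(\alpha),\calA_\tau\}\sim\frac{\rho_2}{m!}(\alpha s)^me^{-\kappa s}.
\end{equation}
Every $\alpha>m\Delta/D$ is allowed in Lemma \ref{lem:upper} for suitable $d$ and $\epsilon$. The error probability of MP$(d,\epsilon)$ is then at most $(1+o(1))\PP\{F_\tau(\alpha)\}$.

Conversely, the MAP rule based on $\calG_\tau$ has error probability at most $p^*_{\tau,T}$, and it errs whenever $\ell_\tau=2$ and $\Xi_\tau(1,2)>0$. By Lemma \ref{lem:lower},
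\[
p^*_{\tau,T}\ge\PP\{F_\tau(\alpha),\calA_\tau\}-Ce^{-\kappa s}\qquad\text{for every }\alpha<m\Delta/D .
\]
This proves (a) and (b). Part (d) follows in the same way, with parts (a) and (c) of Proposition \ref{prop:count} in place of \eqref{eq:F}.

For (c), take $d=0$ and $\epsilon=0$. The proof of Lemma \ref{lem:upper} for $w<v$ is unchanged. For $w>v$, the right side of \eqref{eq:chernoff} equals
\[
C\mc{n}e^{-m\theta_ws}e^{(1-a)z}(\psi(a)+\xi)^n .
\]
Put $n_1=z/\psi'(1)$ and fix $\zeta\in(0,1)$. For $n\ge(1+\zeta)n_1$ take $a$ slightly below 1, and for $n\le(1-\zeta)n_1$ take $a$ slightly above 1. In both cases $e^{(1-a)z}(\psi(a)+\xi)^n\le e^{-cn}$ for small $\xi$, so these $n$ contribute $O(e^{-\kappa s})$. For the other $n$ take $a=1$, where Proposition \ref{prop:count}(a) allows $\xi=0$. They contribute at most $C(\zeta s+1)s^{m-1}e^{-\kappa s}$, with $C$ independent of $\zeta$. Errors with $w>v$ therefore have probability $o(s^me^{-\kappa s})$. So the error probability is at most $(1+o(1))\PP\{F_\tau(\alpha)\}$ for every $\alpha>m\Delta/D_0$.

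If $\alpha<m\Delta/D_0$, repeat the Chernoff bound in the proof of Lemma \ref{lem:lower} with $f=\max\{L^0_{21},-K\}$ for a large $K$. It shows that on $F_\tau(\alpha)$, outside an event of probability $O(e^{-\kappa s})$, Algorithm C prefers label 1 to label 2. Now (c) follows from \eqref{eq:F} and (a).
\end{proof}

\section{Exact recovery}\label{sec:exact}

\subsection{The first $k$ vertices}

Let $P^*_{k,T}$ be the largest probability with which an estimator recovers all of $\ell_{t_o+1},\ldots,\ell_k$ from $G_T$. Put
\[
k_T=\Big(\frac{T^\kappa}{\ln^mT}\Big)^{1/(1+\kappa)},\qquad A(\alpha)=\frac{\rho_2\,\alpha^m}{m!\,(1+\kappa)^{m+1}},\qquad A=A(m\Delta/D).
\]

\begin{proposition}[Exact recovery of early vertices]\label{prop:first}
(a) If $k/k_T\to y\in[0,\infty]$, then $P^*_{k,T}\to\exp(-Ay^{1+\kappa})$. For suitable fixed $d$ and $\epsilon$, the success probability of MP$(d,\epsilon)$ comes arbitrarily close to this limit.

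(b) For large fixed $K$, Algorithm N recovers $\ell_{t_o+1},\ldots,\ell_k$ with probability at least $1-C(k/k_T)^{1+\kappa}-o(1)$.

Hence, with or without the arrival order, these labels can be recovered with probability tending to one if and only if $k=o(k_T)$.
\end{proposition}
\begin{proof}
(a) By monotonicity in $k$, we may assume $0<y<\infty$. Let $W_\alpha$ count the $\tau\in(\sqrt k,k]$ for which $F_\tau(\alpha)$ occurs. Since $\ln(T/k)\sim(\ln T)/(1+\kappa)$, summing \eqref{eq:F} gives $\EE W_\alpha\to A(\alpha)y^{1+\kappa}$. The individual probabilities tend to zero uniformly. So Proposition \ref{prop:count}(b) shows that the $J$th factorial moment of $W_\alpha$ tends to the $J$th power of this limit. Thus $W_\alpha$ is asymptotically Poisson, and
\[
\PP\{W_\alpha=0\}\to\exp(-A(\alpha)y^{1+\kappa}).
\]
We also have $\sum_{\tau\le k}e^{-\kappa s}=O(\ln^{-m}T)$, and $\sum_{t_o<\tau\le\sqrt k}\PP\{F_\tau(\alpha)\}\to0$ by Proposition \ref{prop:count}(a).

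For $\alpha>m\Delta/D$, Lemma \ref{lem:upper} now shows that a suitable MP$(d,\epsilon)$ succeeds with probability at least $\PP\{W_\alpha=0\}-o(1)$. For $\alpha<m\Delta/D$, \eqref{eq:F} and Lemma \ref{lem:lower} show that, with probability tending to one, every vertex counted by $W_\alpha$ has $\Xi_\tau(1,2)\ge c\ln(T/k)$. The other vertices of $U_\tau$ arrive after $\delta T>k$. Lemma \ref{lem:flip} therefore gives $P^*_{k,T}\le\PP\{W_\alpha=0\}+o(1)$. Let $\alpha\to m\Delta/D$ from each side.

(b) Apply \eqref{eq:product} with $d=1$ and $g=\exp(\pm a\one\{\text{the root has more than $M$ children}\})$, for small $a>0$. The $m$ edges out of a vertex change its fraction by $O(1/n)$. So, for large $n$, the probability that $\calE$ occurs, $N_\tau=n$, and the fraction is nearest to a wrong $p_w(M)$ is at most $Ce^{-cn}$. For large $K$, a union bound shows that with probability tending to one no vertex $\tau>t_o$ of degree above $K\ln T$ is misclassified. Any other error requires label at least 2 and degree at most $K\ln T$. By Proposition \ref{prop:count}(a), the expected number of such $\tau\le k$ is at most $Ck^{1+\kappa}T^{-\kappa}\ln^mT$.
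\end{proof}

\subsection{Vertices of large degree}

Let $H_b$ be the set of vertices $\tau>t_o$ whose degree in $G_T$ is at least $b\ln T$.

\begin{proposition}[Sharp threshold for hubs]\label{prop:hubs}
(a) If $b>1/I$, then for every sufficiently large fixed $d$, MP$(d,0)$ recovers all labels in $H_b$ with probability tending to one.

(b) If $0<b<1/I$, then for every estimator the probability of recovering all labels in $H_b$ tends to zero.
\end{proposition}
\begin{proof}
(a) Suppose $bI_d>1$. For each pair $v\ne w$, use \eqref{eq:chernoff} with $\epsilon=0$ and with $a\in[0,1]$ minimizing $\psi$. Then $e^{-m\theta_vs-az}\le1$ and $\psi(a)\le e^{-I_d}$. The sum over $\tau\le T$ and $n\ge b\ln T-m$ is at most $CT(\ln T)^m(e^{-I_d}+\xi)^{b\ln T}$, which tends to zero for small $\xi$.

(b) We show that a misleading vertex exists, by first and second moment bounds.

\emph{Choice of constants.} Let $v,w$ attain the minimum in \eqref{eq:DI}. The function $a\mapsto\QQ_v[\exp(aL_{wv})]$ is strictly convex, and has its minimum $e^{-I}$ at some $a^*\in(0,1)$. Put $\bar\psi(a)=\QQ_v[\chi\exp(a\bar L^d_{wv})]$. Choose $a$ slightly above $a^*$, then $d$ large, and then $\delta$ small. By Proposition \ref{prop:boundary}, \eqref{eq:LLR} and dominated convergence, this can be done so that
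\begin{equation}\label{eq:tilt}
\zeta:=\bar\psi'(a)/\bar\psi(a)>0,\qquad b\,(2a\zeta-\ln\bar\psi(a))<1 .
\end{equation}
Let $n=\lceil b\ln T\rceil$. Until the last sentence of the proof, condition on a regular $\omega$, and consider only the vertices $\tau\in[\delta T/2,\delta T]$ with label $v$. There are at least $cT$ of them.

Put $\Sigma_\tau=\sum_{e\in\partial\tau}\bar L_{wv}(e)$. Let $V_\tau$ consist of $\tau$ and the vertices of the branches $B_e^{2d+1}$, $e\in\partial\tau$. Let $E_\tau$ be the event that $N_\tau=n$, all edges of $\partial\tau$ are usable, $\Sigma_\tau\ge\zeta n/2$, and all vertices of $V_\tau$ have degree at most $\ln^2T$. Let $W=\sum_\tau\one\{E_\tau\}$.

\emph{First moment.} Let $g_e$ be $\chi\exp(a\bar L^d_{wv})$ evaluated on $B_e^{2d+1}$ if $e$ is $(2d+1)$-clean, and let $g_e=0$ otherwise. Put $\Pi=\one\{N_\tau=n\}\prod_{e\in\partial\tau}g_e$. If $\Pi>0$, then all edges of $\partial\tau$ are usable and $\Pi\le e^{a\Sigma_\tau}$. Proposition \ref{prop:product}(b) gives $\EE\Pi\ge\bar\psi(a)^ne^{-o(n)}$. Proposition \ref{prop:product}(a), with the tilt $a$ replaced by $a\pm a'$, gives
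\begin{align*}
\EE[\Pi;\ \Sigma_\tau>2\zeta n]&\le\big(e^{-2a'\zeta}\bar\psi(a+a')\big)^ne^{o(n)},\\
\EE[\Pi;\ \Sigma_\tau<\zeta n/2]&\le\big(e^{a'\zeta/2}\bar\psi(a-a')\big)^ne^{o(n)} .
\end{align*}
For small $a'>0$, both are exponentially smaller than $\bar\psi(a)^n$. The degree condition in $E_\tau$ removes only a negligible probability, by Proposition \ref{prop:count}(d). Hence, by \eqref{eq:tilt},
\[
\PP\{E_\tau\}\ge e^{-2a\zeta n-o(n)}\bar\psi(a)^n\ge T^{c-1},
\]
so $\EE W$ grows at least as a power of $T$.

\emph{Second moment.} The event $E_\tau$ is a disjoint union of events of the form $\{\partial y=S_y\text{ for all }y\in V\}$, where $V$ is the value of $V_\tau$. Indeed, these sets determine the branches and all degrees in $V$. The probability of such an event is given by the exact formula \eqref{eq:exact} in Appendix \ref{app:count}.

Take two such events with disjoint vertex sets $V$ and $V'$. If an edge is listed in both, they are incompatible. Otherwise use \eqref{eq:exact} for $V\cup V'$. An edge listed in neither event contributes $1-z_e-z'_e\le(1-z_e)(1-z_e')$. For each of the $O(\ln^3T)$ listed edges, the product of the two separate probabilities has one extra factor, of size $1-O(T^{-1}\ln^3T)$. So the joint probability is at most $1+o(1)$ times the product, uniformly.

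If $E_\tau$ and $E_{\tau'}$ occur and $V_\tau\cap V_{\tau'}\ne\emptyset$, then $\tau$ and $\tau'$ are joined by a path of length at most $4d+4$ whose vertices have degree at most $\ln^2T$. For each $\tau$ there are at most $(\ln T)^C$ such $\tau'$. Therefore
\[
\EE W^2\le(1+o(1))(\EE W)^2+(\ln T)^C\,\EE W,
\]
and $\PP\{W>0\}\to1$, uniformly over regular $\omega$.

On $E_\tau$, Proposition \ref{prop:posterior} gives $\Xi_\tau(w,v)\ge\zeta n/2-C$. The other vertices of $U_\tau$ have degree at most $1/\delta$, so $U_\tau\cap H_b=\{\tau\}$. Averaging over $\omega$ and applying Lemma \ref{lem:flip} completes the proof.
\end{proof}

\begin{example}[A single community plus outliers]
Take the parameters of \cite[Example 1]{HS}: $m=5$, $\rho=(0.5,0.5)$, affinity 4 within the community, and affinity 1 otherwise. The outliers have label 1, and $(\theta_1,\theta_2)\approx(0.337,0.599)$. The error probability is of order $(\tau/T)^\kappa\ln^5(T/\tau)$ with $\kappa\approx2.99$, and $k_T$ is about $T^{0.75}/(\ln T)^{1.25}$. The depth zero formulas give $0.137<D<0.371$ and $10.2<1/I<24.4$. For comparison, the Bhattacharyya bounds of \cite{HS} place the exponent of the limiting error function of Algorithm C between $2.34$ and $4.68$.
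\end{example}

\section{Conclusion}

When the growth rates are distinct, the order of the error probability of an early vertex is set by the out degree and the second smallest rate. Looking beyond the children changes only the constant, through $D$. For hubs, the same information determines the location of a sharp threshold.

Three questions are not settled here. Equal growth rates are excluded, as they are in the main result of \cite{HS}. Without the arrival order we obtain the scale $k_T$, but not the analogues of $A$ and $I$. Finally, the bias $\epsilon>0$ in Proposition \ref{prop:main}(b) absorbs the loss $\xi$ in Proposition \ref{prop:product}, and we have not shown that it can be removed.

\appendices

\section{Proof of Proposition \ref{prop:env}}\label{app:env}

As in \cite{Jordan} and \cite[Appendix A]{HS},
\[
\eta_{t+1}=\eta_t+\frac{h(\eta_t)+M_{t+1}}{2(t+1)},
\]
where the $M_t$ are bounded martingale differences and $h$ is smooth on the simplex. We use a Lyapunov function, following \cite{Jordan}. We have $h_v=\eta_v\,\partial\Phi/\partial\eta_v$ for
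\[
\Phi(\eta)=\sum_v\rho_v\ln\eta_v+\sum_u\rho_u\ln(\beta\eta)_u-2\sum_v\eta_v,
\]
whose Hessian is negative definite. Since $h_v\ge\rho_v-2\eta_v$, solutions of $\dot\eta=h(\eta)$ in the simplex enter a compact part of its interior and stay there. Along them, $\Phi$ increases strictly except at $\eta^*$, so they converge to $\eta^*$. The Jacobian of $h$ at $\eta^*$ is $\mathrm{diag}(\eta^*)\nabla^2\Phi(\eta^*)$, which is similar to a negative definite matrix. By compactness, $\|\eta(S)-\eta^*\|\le Ce^{-cS}$ uniformly in the starting point.

Let $t_1=\lceil t^{1-a}\rceil$ with $0<a<1/2$. By the maximal form of Azuma's inequality, all partial sums of $M_{i+1}/(2(i+1))$ starting at $i=t_1$ have norm at most $t_1^{-1/4}$, except with probability $C\exp(-c\sqrt{t_1})$. Compare $\eta_t$ with the solution started from $\eta_{t_1}$ and run for time
\[
S=\sum_{i=t_1}^{t-1}\frac1{2(i+1)}=\frac a2\ln t+O(1).
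\]
Gr\"onwall's inequality gives $\|\eta_t-\eta^*\|\le Ce^{KS}t_1^{-1/4}+Ce^{-cS}$, where $K$ is a Lipschitz constant of $h$. For small $a$, we conclude that $\|\eta_t-\eta^*\|\le Ct^{-c}$ except with probability $C\exp(-ct^{1/4})$.

The conditional probability that $\omega_{i+1}=z$, given the past, is a Lipschitz function of $\eta_i$ and equals $\pi_z$ at $\eta^*$. Apply the preceding bound for $\sqrt t\le i\le t$, and Azuma's inequality with deviation $t^{2/3}$. The count of $z$ up to time $t$ is then $\pi_zt+O(t^{1-c})$, except with probability $C\exp(-t^c)$. Choose $\gamma$ smaller than all these exponents. Let $R$ be the least integer above $t_o$ from which the stated inequalities always hold. A union bound gives the tail estimate. \hfill$\square$

\section{Proof of Proposition \ref{prop:count}}\label{app:count}

\paragraph*{Pointers}
Choosing a vertex of a given label in proportion to its degree is the same as choosing a uniform half edge with that label. The transition law of $\omega$ depends only on its own past. So, given $\omega$, the graph can be generated as follows. Each edge $e$ independently chooses a \emph{pointer}, uniformly among the half edges of $G_{t_e-1}$ with label $\sigma_e$. The head of $e$ is the vertex incident to its pointer. Each choice has probability
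\[
q_e=\frac1{2m(t_e-1)\eta_{t_e-1,\sigma_e}}.
\]

Let $V$ be a set of vertices after $t_o$. Let $S_y$, $y\in V$, be disjoint sets of edges with $\sigma_e=\ell_y$ and $y<t_e\le T$ for $e\in S_y$. Put $Y^y_t=m+\#\{e\in S_y:t_e\le t\}$ for $t\ge y$, and $Y_t^y=0$ for $t<y$. Revealing the pointers in order of arrival gives
\begin{equation}\label{eq:exact}
\PP\{\partial y=S_y,\ y\in V\,|\,\omega\}=\prod_{y\in V}\prod_{e\in S_y}q_eY^y_{t_e-1}\prod_{e\notin\bigcup_y S_y}(1-z_e),\qquad z_e=q_e\sum_{y\in V:\ \ell_y=\sigma_e}Y^y_{t_e-1}.
\end{equation}

\paragraph*{Bounds on \eqref{eq:exact}}
In the rest of this appendix, $e$ ranges over the edges with $\sigma_e=v$ and $t_e\le T$. Let $R\le t\le T$. Consider those with $t_e\le t$ whose tail has label $u$ and has remaining head labels $v_1,\ldots,v_{m-1}$. By Proposition \ref{prop:env}, their number is
\begin{equation}\label{eq:edgecount}
2m\eta_v^*t\,\rho_u\theta_{uv}\prod_{i=1}^{m-1}(2\theta_{uv_i}\eta^*_{v_i})+O(t^{1-\gamma}).
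\end{equation}
Also $q_e=(1+O(t_e^{-\gamma}))/(2m\eta^*_vt_e)$ for $t_e>R$. Put $\Theta(t)=\sum_{t_e>t}q_e$. Summation by parts gives
\begin{equation}\label{eq:Theta}
\Theta(t)=\theta_v\ln(T/t)+O(t^{-\gamma})\ \text{ for }t\ge R,\qquad e^{-\Theta(t)}\le C\Big(\frac{t\vee R}T\Big)^{\theta_v}\ \text{ for all }t .
\end{equation}

Let $V=\{\tau_1,\ldots,\tau_J\}$, all with label $v$. Write $S_i$ for $S_{\tau_i}$, let $n_i=|S_i|$, and suppose $n=\sum_in_i\le T^{1-c_0}$. Put
\[
w_e=q_ee^{-\Theta(t_e)},\qquad w_e^+=w_e\exp\big(\min\{1,(Jm+n)q_e\}\big).
\]
We have $\sum_ez_e=\sum_i\big(m\Theta(\tau_i)+\sum_{e\in S_i}\Theta(t_e)\big)$ and $z_e\le\min\{1,(Jm+n)q_e\}$. Moreover, $\prod_{e\in S_i}Y^{\tau_i}_{t_e-1}\le n_i!\mc{n_i}$, with equality if the tails are distinct. Using $1-z\le e^{-z}$, we find that \eqref{eq:exact} is at most
\begin{equation}\label{eq:U}
\prod_{i}\Big[n_i!\mc{n_i}e^{-m\Theta(\tau_i)}\prod_{e\in S_i}w_e^+\Big].
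\end{equation}
If the tails are distinct and every $z_e\le m/(m+1)$, then \eqref{eq:exact} is at least
\begin{equation}\label{eq:L}
\exp\Big(-C\sum_ez_e^2\Big)\prod_{i}\Big[n_i!\mc{n_i}e^{-m\Theta(\tau_i)}\prod_{e\in S_i}w_e\Big].
\end{equation}

For regular $\omega$ and fixed $a>-\theta_v$, uniformly in $0\le t\le T$,
\begin{equation}\label{eq:W}
\sum_{t_e>t}w_ex_e^a=\int_{t/T}^1\theta_vx^{\theta_v+a-1}dx+O(T^{-c}),\quad\text{and the same holds for }w_e^+ .
\end{equation}
To verify this, split the edges into three ranges. The at most $mR$ edges with $t_e\le R$ contribute at most $T^{-\theta_v-a+o(1)}$. For $t_e>R$ we have $w_e=(1+O(t_e^{-\gamma}))x_e^{\theta_v-1}/(2m\eta_v^*T)$, so the edges with $R<t_e\le T^{1-c_0/2}$ contribute $O(T^{-c})$. In these two ranges we use $w_e^+\le3w_e$. For later edges $w_e^+/w_e=1+O(T^{-c_0/2})$, and summation by parts with \eqref{eq:edgecount} gives the integral.

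\paragraph*{Proof of (a)}
Multiply \eqref{eq:U}, with $J=1$, by $\prod_{e\in S_1} x_e^a$ and sum over $S_1$. Apply \eqref{eq:W} and \eqref{eq:Theta}, and note that $(1+O(T^{-c}))^n\to1$. Average over regular $\omega$, using $\EE R^m<\infty$. Irregular $\omega$ contribute a negligible amount, whereas the claimed bound is at least a fixed power of $1/T$.

\paragraph*{Proof of (b)}
Let $\tau_0=\min_i\tau_i$. The same summation bounds the conditional probability, for regular $\omega$, by $(1+o(1))\prod_i\mc{n_i}e^{-m\Theta(\tau_i)}$. If $R<\tau_0$, then $\Theta(\tau_i)=\theta_vs_i+o(1)$. The other $\omega$ contribute a relative error $O(\EE[R^{mJ};R\ge\tau_0])+o(1)=o(1)$. This proves the upper bound.

For the lower bound, restrict to regular $\omega$ with $R<\tau_0$ and $\ell_{\tau_i}=v$ for all $i$. These have probability $\rho_v^J-o(1)$. Restrict also to edges with distinct tails, all after $\sqrt T$. Then every $\calA_{\tau_i}$ holds, and $\sum_ez_e^2=O(\tau_0^{-1}+T^{-1/2}\ln^2T)=o(1)$. Sum \eqref{eq:L} by choosing the edges one at a time. By \eqref{eq:W}, each choice for $S_i$ has total weight at least $1-e^{-\theta_vs_i}-O(T^{-c})$, even after the tails already used are excluded. The $n_i$th power of this quantity tends to one, since $n_i\le Ks_i$.

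\paragraph*{Proof of (c)}
If $G_{t_o}$ has a half edge with label $v$, let $E=\{\ell_\tau=v\}$. Otherwise, let $E$ also require that $\ell_{\tau+1}=v$ and that no edge out of $\tau+1$ has head label $v$. In both cases $\PP\{E\}>0$, and on $E$ we have $q_e\le1/(m+1)$ whenever $t_e>\tau$. Choose $R_0$ with $\PP\{E,R\le R_0\}>0$. On this event, for the sets used in the proof of (b), we have $z_e\le m/(m+1)$, $\sum_ez_e^2\le C$ and $\Theta(\tau)\le\theta_vs+C$. Sum \eqref{eq:L} as before.

\paragraph*{Proof of (d)}
Let $Y$ be the current degree of a vertex $\tau$ with label $v$, and fix a positive integer $p$. Edge $e$ attaches to $\tau$ with probability at most $q_eY$. It therefore multiplies the conditional mean of $Y(Y+1)\cdots(Y+p-1)$ by at most $1+pq_e$. At time $\tau\vee\lceil\sqrt T\rceil$ the degree is $O(\sqrt T)$. By \eqref{eq:Theta}, the final degree has $p$th moment $O(T^{p(1+\theta_r)/2})$. So it exceeds $T^{1-c_0}$ with probability $O(T^{-pc_0})$, and $p$ is arbitrary.

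For $\tau>\delta T$ and $n\le T^{1-c_0}$, \eqref{eq:U} and \eqref{eq:W} give $\PP\{N_\tau=n\,|\,\omega\}\le\mc{n}(1-\delta^{\theta_v}+o(1))^n$. The sum over $n>\ln^2T-m$ is negligible. Take a union bound over $\tau$. \hfill$\square$

\section{Proof of Proposition \ref{prop:product}}\label{app:product}

We condition on a regular $\omega$ and use the pointers of Appendix \ref{app:count}. We may assume $\xi\le1$, and it suffices to prove the bounds with $C\xi$ in place of $\xi$.

\paragraph*{Step 1: exploring one branch}
We use two types of query.
\begin{enumerate}
\item[(i)] For an edge, reveal its pointer.
\item[(ii)] For a half edge, reveal one at a time, in order of arrival, the edges not yet revealed that point to it.
\end{enumerate}
Each answer is an edge or a half of an edge. We say that the query \emph{meets} the tail of that edge.

To find the head of an edge, repeat (i) until a tail half is reached. The edges passed on the way have the same head. To find the children of a vertex, apply (ii) to its $m$ tail halves, and then to the head half of every edge known to enter it. A breadth first search with these two operations finds $B_e^d$.

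Suppose that $O(T^{1-c_0})$ pointers are already known, and that each other pointer is known only to avoid some set of $O(T^{1-c_0})$ half edges. The unknown pointers are still independent and uniform on their remaining ranges. Consider a query of type (i) at an unknown pointer, or of type (ii) at a half edge in none of the avoided sets. Let its position $y$ be bounded away from zero. The probability that it meets any given set of $O(T^{1-c_0})$ vertices tends to zero. By Proposition \ref{prop:env}, \eqref{eq:ident} and \eqref{eq:edgecount}, the answer converges in law, uniformly, as follows.
\begin{enumerate}
\item[(i)] For an edge with head label $w$, the vertex met has a uniform position in $(0,y)$. The pointer is a tail half with probability $\rho_w/(2\eta^*_w)=1-\theta_w$. It is the head half of an edge with tail label $u$ with probability $\rho_u\theta_{uw}$.
\item[(ii)] For a half edge with label $w$, each eligible later edge $e$ points to it independently, with probability $(1+o(1))q_e$. The positions and labels $(x,u)$ of the vertices met converge to a Poisson process of intensity $\rho_u\theta_{uw}\,dx/x$ on $(y,1]$.
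\end{enumerate}
In both cases, a vertex with label $u$ that is met has, in the limit, independent remaining head labels with law $(2\theta_{uw'}\eta^*_{w'})_{w'\in[r]}$.

This limit exploration generates the tree of Section \ref{sec:prelim}. By (ii), the half edges of a vertex of kind 0 form, in logarithmic time, a pure birth process started from $m$ individuals. This gives \eqref{eq:children} for $j=0$.

In a chain of queries (i), the logarithm of the position decreases by independent standard exponential steps, and each step is the last with probability $1-\theta_w$. The final position $x$ therefore has density $(1-\theta_w)y^{\theta_w-1}x^{-\theta_w}$. Multiplying by the probability of the head label $w$ and using \eqref{eq:ident} gives \eqref{eq:parents}. Given $x$, the intermediate edges form a Poisson process of intensity $\rho_u\theta_{uw}\,dx'/x'$ on $(x,y)$. The edges pointing to the head half of the starting edge extend this process to $(y,1]$. Together they act as the offspring of one extra individual present from position $x$. This gives \eqref{eq:children} for $j=1$.

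Let $\hat g(e)$ be the mean of $g_0$ in the limit exploration whose root has position $x_e$ and has the label and remaining head labels of $t_e$. This is a continuous function of $x_e$.

\paragraph*{Step 2: exploring all branches}
Condition on $\partial\tau=S$, where $|S|=n$, and on the pointers of $S$. Let $H$ consist of the $m$ tail halves at $\tau$ and the head halves of $S$. By induction on time, $\partial\tau=S$ holds exactly when the pointers of $S$ lie in $H$ and all other pointers avoid $H$. So Step 1 applies.

Fix $\delta>0$. Call $e\in S$ \emph{fresh} if $x_e>\delta$ and no other edge of $S$ has the same tail. Explore the branches of the fresh edges in turn. Abort an exploration as soon as it has met more than $1/\delta'$ vertices, or meets one of the following: a vertex of position at most $\delta'$, the vertex $\tau$, the tail of an edge of $S$, or a vertex met before. If it aborts at the tail of a later fresh edge, skip that edge. A completed exploration finds $B^d_e$ and shows that $e$ is $d$-clean.

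The limit exploration to depth $d$ is almost surely finite, and its law depends continuously on the root position in $[\delta,1]$. All the explorations together meet $O(n)$ vertices. We can therefore fix $\delta'$ so that, for large $T$, each exploration aborts with conditional probability at most $\xi^2/K^2$, whatever the earlier ones found.

Let $X_e=g_0(B_e^d)$ if the exploration of $e$ is completed, $X_e=K^2/\xi$ if it is aborted, and $X_e=\xi$ if it is skipped. Each abort causes at most one skip. Hence the product of $x_e^{-a}g_e$ over the fresh edges is at most $\prod X_e$. By Step 1, the conditional mean of each $X_e$ is at most $\hat g(e)+2\xi$. Thus
\begin{equation}\label{eq:condU}
\EE\Big[\prod_{e\in S}x_e^{-a}g_e\,\Big|\,\omega,\partial\tau=S\Big]\le\prod_{e\text{ fresh}}(\hat g(e)+2\xi)\prod_{e\text{ not fresh}}K .
\end{equation}
If all edges of $S$ are fresh, restricting to the event that no exploration aborts shows that the same expectation is at least
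\begin{equation}\label{eq:condL}
\prod_{e\in S}(\hat g(e)-2\xi)_+ .
\end{equation}

\paragraph*{Step 3: summing over $S$}
By \eqref{eq:edgecount}, the formula for $w_e$ below \eqref{eq:W}, and Step 1,
\begin{equation}\label{eq:Riemann}
\sum_{e:\ \sigma_e=v,\ x_e>\delta}w_ex_e^a\,\hat g(e)\to\QQ_v[g;\ x>\delta],
\end{equation}
and the same holds for $w_e^+$.

Order $S$ as $(e_1,\ldots,e_n)$. Put $Z_i=K^2/\xi$ if $x_{e_i}\le\delta$ or if $e_i$ shares its tail with an earlier edge in the list. Otherwise put $Z_i=\hat g(e_i)+2\xi$. Then \eqref{eq:condU} is at most $\prod_iZ_i$. By \eqref{eq:U}, the expectation in (a) is at most
\[
\mc{n}e^{-m\Theta(\tau)}\sum_{e_1,\ldots,e_n}\ \prod_{i=1}^n w^+_{e_i}x_{e_i}^aZ_i .
\]
Sum over $e_n$, then over $e_{n-1}$, and so on. By \eqref{eq:W} and \eqref{eq:Riemann}, each of these sums is at most
\[
\QQ_v[g]+C\xi+\frac{K^2}{\xi}\Big(C\delta^{\theta_v+a}+O_\delta(n/T)\Big)+o(1).
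\]
Choosing $\delta$ small in terms of $\xi$ and using \eqref{eq:Theta} proves (a).

For (b), use the given $\delta$, and sum \eqref{eq:L} times $\prod_{e\in S} x_e^a$ times \eqref{eq:condL} over the sets $S$ whose edges are all fresh. The factor $\exp(-C\sum_ez_e^2-m\Theta(\tau))$ is bounded below by a positive constant. By \eqref{eq:Riemann}, each successive choice of an edge with an unused tail contributes at least $(\QQ_v[g]-C\xi)_+$. \hfill$\square$

\section{Proof of Proposition \ref{prop:boundary}}\label{app:boundary}

Grow the tree from a root of kind $j$ and position $x$ whose label $\ell$ has a prior law $p$. For $\phi\in\mathbb R^r$, let $M(j,x,p,\phi)$ be the expected conditional variance of $\phi_\ell$ given the unlabeled tree. Let $\bar M_d(j,x,p,\phi)$ be the same quantity when the labels at depth at least $d$ are also given. Then $\bar M_d$ increases to a limit $\bar M\le M$.

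The difference $M-\bar M_d$ is the mean square difference between the two conditional means of $\phi_\ell$. Taking $j=0$, $p_u=\rho_u\theta_{uv}/\theta_v$ and $\phi_u=\theta_{uw}/\theta_{uv}$, we see from \eqref{eq:LLR} that it suffices to prove $M=\bar M$. Both are quadratic in $\phi$ and unchanged by adding a constant to $\phi$, so we take $\phi\in[0,1]^r$. The plan is to compare $\bar M$ at $x$ with $M$ at the earlier position $x/\lambda$, and then to decrease $\lambda$ to 1.

\paragraph*{Step 1: regularity}
The position $x$ enters only the law of the first generation. By \eqref{eq:children} and \eqref{eq:parents}, that law is continuous in $x$ in total variation. An expected conditional variance is the least mean square error over estimators with values in $[0,1]$. Hence $M$ and the $\bar M_d$ are equicontinuous in $(x,p,\phi)$ when $x$ is bounded away from zero. In particular, $\bar M$ is continuous.

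Let $X_0$ be the list of positions of the first generation, and let $N$ be the number of children of the root. We claim that
\begin{equation}\label{eq:old}
\EE\big[(N+m)\var(\phi_\ell\,|\,X_0)\big]\le Cx^{m\theta_1}.
\end{equation}
Discarding the positions of the parents can only increase the left side. If $q$ is the resulting posterior, the conditional variance is at most $\sum_{v<w}\sqrt{q_vq_w}$. By \eqref{eq:children},
\[
\EE\big[(N+m)\sqrt{q_vq_w}\big]\le x^{(m+j)(\theta_v+\theta_w)/2}\sum_{n\ge0}(n+m)\binom{m+j+n-1}{n}\Big(\frac{2\sqrt{\theta_v\theta_w}}{\theta_v+\theta_w}\Big)^n .
\]
The series converges because $\theta_v\ne\theta_w$, which proves \eqref{eq:old}. In particular $M\le Cx^{m\theta_1}$. Together with equicontinuity, this gives $\varepsilon_d:=\sup(\bar M-\bar M_d)\to0$.

\paragraph*{Step 2: a comparison inequality}
Given $X_0$ and $\ell=v$, the labels of the first generation are independent. The vertex at position $x'$ has label $u$ with a probability $P(v,u)$. For a child, $P(v,u)=\rho_u\theta_{uv}/\theta_v$. For a parent, $P(v,u)$ is proportional to $\rho_u\theta_{vu}(x/x')^{\theta_u}$. In both cases
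\begin{equation}\label{eq:kernel}
P(v,u)\ge c_1x',\qquad P(v,u)\le CP(v',u)\quad\text{for all }u,v,v',
\end{equation}
with a constant $c_1\in(0,1/r]$. Let $\calP$ be the set of $(j,x,p,\phi)$ with $\min_up_u\ge c_1x$, $\min_u\phi_u=0$ and $\max_u\phi_u=1$. For $\lambda\ge1$ put
\[
\Gamma_\lambda=\sup_{\calP}\big(M(j,x/\lambda,p,\phi)-\bar M(j,x,p,\phi)\big)_+\le1 .
\]
We show that there is a constant $C_2$ such that, for all $j,x,p$ and $\phi\in[0,1]^r$,
\begin{equation}\label{eq:compare}
M(j,x/\lambda,p,\phi)-\bar M(j,x,p,\phi)\le C_2\Gamma_\lambda x^{m\theta_1},
\end{equation}
and that the inequality is strict on $\calP$ when $\lambda>1$.

Take the tree with root position $x/\lambda$, and multiply all positions by $\lambda$. Keep the parents of the root, and those of its children whose new position is at most 1. Jointly with their labels, they have the law of the first generation of a root at $x$, so we denote their new positions by $X_0$. Let $X$ consist of $X_0$ and the unlabeled subtrees of these vertices. The subtree of a vertex with new position $x'$ is a rescaled tree grown from $x'/\lambda$. Since $X$ is part of the observation,
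\begin{equation}\label{eq:discard}
M(j,x/\lambda,p,\phi)\le\EE\,\var(\phi_\ell\,|\,X).
\end{equation}

One at a time, replace each of these subtrees by a tree grown from $x'$, with the same root label and with its labels at depth at least $d$ revealed. After at most $N+m$ replacements we have the observation that defines $\bar M_{d+1}(j,x,p,\phi)$.

Consider one replacement, at a vertex of kind $j'$ and label $\ell'$. Condition on $X_0$ and on the other subtrees, and let $q$ be the resulting posterior of $\ell$. Then $\ell'$ has law $qP$. Put $\phi'_u=\sum_vq_vP(v,u)\phi_v/(qP)_u$, which is the conditional mean of $\phi_\ell$ given $\ell'=u$. Either version of the subtree depends on $\ell$ only through $\ell'$. So, after it is observed, the expected conditional variance of $\phi_\ell$ equals $\EE\,\var(\phi_\ell|\ell')$ plus that of $\phi'_{\ell'}$. The replacement therefore lowers it by
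\[
M(j',x'/\lambda,qP,\phi')-\bar M_d(j',x',qP,\phi')\le(\Gamma_\lambda+\varepsilon_d)\big(\max_u\phi'_u-\min_u\phi'_u\big)^2 .
\]
Here we used the first bound in \eqref{eq:kernel}, which shows that $qP$ is an allowed prior in $\calP$. The second bound in \eqref{eq:kernel} gives
\[
|\phi_u'-\EE_q\phi|\le C\,\EE_q|\phi-\EE_q\phi|\le C\sqrt{\var_q\phi}.
\]
Also $\EE[\var_q\phi\,|\,X_0]\le\var(\phi_\ell|X_0)$. Adding up the replacements,
\[
\EE\,\var(\phi_\ell|X)-\bar M_{d+1}(j,x,p,\phi)\le C(\Gamma_\lambda+\varepsilon_d)\,\EE\big[(N+m)\var(\phi_\ell|X_0)\big].
\]
Letting $d\to\infty$ and using \eqref{eq:old} and \eqref{eq:discard} proves \eqref{eq:compare}.

Now let $\lambda>1$ and $(j,x,p,\phi)\in\calP$. Let $N'$ be the number of discarded children. The event $N=0$ has positive probability. On it, the posterior $q$ of $\ell$ given $X$ has full support, by \eqref{eq:parents} and \eqref{eq:kernel}, and
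\[
\PP\{N'=n\,|\,X,\ell=v\}=\binom{m+j+n-1}{n}\lambda^{-(m+j)\theta_v}(1-\lambda^{-\theta_v})^n .
\]
These $r$ sequences are linearly independent, because the rates are distinct. If $\EE[\phi_\ell|X,N'=n]$ had the same value $\phi_*$ for all $n$, then $q_v(\phi_v-\phi_*)$ would vanish for every $v$. This is impossible, since $\phi$ is not constant. So \eqref{eq:discard} is strict, and hence so is \eqref{eq:compare}.

\paragraph*{Step 3: sliding}
Choose $x_0\in(0,1)$ with $C_2x_0^{m\theta_1}\le1/2$. The set $\calP_0=\calP\cap\{x\ge x_0\}$ is compact, so
\[
\Psi(\lambda)=\max_{\calP_0}\big(M(j,x/\lambda,p,\phi)-\bar M(j,x,p,\phi)\big)
\]
is continuous on $[1,\infty)$. By \eqref{eq:compare}, $\Gamma_\lambda\le\max\{\Psi(\lambda),\Gamma_\lambda/2\}$. Thus $\Psi(\lambda)\le0$ implies $\Gamma_\lambda=0$. For $\lambda>1$, the strict form of \eqref{eq:compare} then implies $\Psi(\lambda)<0$. So $\Psi$ has no zero in $(1,\infty)$.

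On $\calP_0$ we have $\bar M\ge\bar M_1\ge c$, since the posterior of $\ell$ given the labeled first generation has full support and $\bar M_1$ is continuous. On the other hand, $M(j,x/\lambda,p,\phi)\le C\lambda^{-m\theta_1}$. Hence $\Psi$ is negative for large $\lambda$, and therefore on all of $(1,\infty)$. It follows that $\Psi(1)\le0$ and $\Gamma_1=0$. Now \eqref{eq:compare} with $\lambda=1$ gives $M\le\bar M$ everywhere. \hfill$\square$

\section{Proof of Proposition \ref{prop:posterior}}\label{app:posterior}

Write $U=U_\tau$. Let $\ell$ be the true labeling, and let $\ell'$ be any labeling that agrees with $\ell$ outside $U$. Let $\eta'_t$ be the half edge fractions of $G_t$ under $\ell'$. Up to a factor depending only on the graph, the joint probability of $G_T$ and $\ell'$ is exactly
\begin{equation}\label{eq:joint}
\prod_{t_o<t\le T}\rho_{\ell'_t}Z_t(\ell')^{-m}\prod_{y\to y'}\theta_{\ell'_y\ell'_{y'}},\qquad Z_t(\ell')=2\sum_w\theta_{\ell'_tw}\eta'_{t-1,w},
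\end{equation}
where the second product is over the edges outside $G_{t_o}$. The numbers $Z_t(\ell')$ lie in a fixed compact subset of $(0,\infty)$. For $t>R$, \eqref{eq:ident} gives $2\sum_w\theta_{uw}\eta_{t-1,w}=1+O(t^{-\gamma})$ for every $u$.

Let $Y_t^y$ be the degree of $y$ in $G_t$, taken to be zero for $t<y$, and let $V_t=\sum_{y\in U}Y^y_t$. The vertices of $U\setminus\{\tau\}$ number $O(\ln T)$, have bounded degree, and arrive after $\delta T$. On $\calA_\tau$ we therefore have $V_t\le m$ for $t\le\sqrt T$, and $V_t=O(\ln T)$ for all $t$. For $t<\tau$, $Z_t(\ell')=Z_t(\ell)$. For $t\notin U$,
\[
Z_t(\ell')-Z_t(\ell)=\frac1{m(t-1)}\sum_{y\in U}Y^y_{t-1}\big(\theta_{\ell_t\ell'_y}-\theta_{\ell_t\ell_y}\big).
\]
Consequently, for $t\ge\tau$,
\[
m\ln\frac{Z_t(\ell')}{Z_t(\ell)}=\frac1{t-1}\sum_{y\in U}Y^y_{t-1}\big(\theta_{\ell_t\ell'_y}-\theta_{\ell_t\ell_y}\big)+\varepsilon_t .
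\]
For $t\le R_0$ we have $\varepsilon_t=O(1)$. Every other $t\ge\tau$ exceeds $R$. For these, $\varepsilon_t=O(V_tt^{-1-\gamma}+V_t^2t^{-2})$ if $t\notin U$, and $\varepsilon_t=O(t^{-\gamma}+V_t/t)$ if $t\in U$. The bounds on $V_t$ give $\sum_t|\varepsilon_t|=O(1)$.

By Proposition \ref{prop:env} and summation by parts, for $t_1\ge\tau$,
\[
\sum_{t_1<t\le T}\frac{\theta_{\ell_tw}}{t-1}=\theta_w\ln\frac T{t_1}+O(t_1^{-\gamma}).
\]
Apply this once for each half edge incident to $U$, with $t_1$ its arrival time. Apart from the $m$ tail halves at $\tau$, these $O(\ln T)$ half edges arrive after $\sqrt T$, so the errors add up to $O(1)$. It follows that, within a factor $e^{O(1)}$ that is uniform in $\ell'$, \eqref{eq:joint} is proportional to
\begin{equation}\label{eq:local}
\prod_{y\in U}\rho_{\ell'_y}x_y^{m\theta_{\ell'_y}}\prod_{y\to y'\text{ incident to }U}\theta_{\ell'_y\ell'_{y'}}x_y^{\theta_{\ell'_{y'}}}.
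\end{equation}

It remains to sum \eqref{eq:local} over the labels of $U\setminus\{\tau\}$. Suppose $B_e^d$ and $B^d_{e'}$ shared a vertex, for distinct usable $e,e'\in\partial\tau$. Then $\tau$ would be within distance $2d+1$ of $t_e$ in $G_T-e$, which is impossible because $e$ is $(2d+1)$-clean. For the same reason, $U$ contains no parent of $\tau$ and no tail of an unusable edge of $\partial\tau$.

The sum therefore factors over the edges at $\tau$. By \eqref{eq:density}, each $e\in\partial\tau$ contributes $\bar L_{wv}(e)$ to the log odds of $w$ against $v$. The factor of $\tau$ itself contributes $\ln(\rho_w/\rho_v)-m(\theta_w-\theta_v)s$. The $m$ edges out of $\tau$ contribute $O(1)$. \hfill$\square$

\begin{thebibliography}{18}

\bibitem{ABH} E.~Abbe, A.~S. Bandeira, and G.~Hall, ``Exact recovery in the stochastic block model,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.

\bibitem{MNS15} E.~Mossel, J.~Neeman, and A.~Sly, ``Consistency thresholds for the planted bisection model,'' in \emph{Proc. STOC}, 2015.

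\bibitem{AS} E.~Abbe and C.~Sandon, ``Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms,'' arXiv:1503.00609, 2015.

\bibitem{BA} A.-L. Barab\'asi and R.~Albert, ``Emergence of scaling in random networks,'' \emph{Science}, vol.~286, 1999.

\bibitem{HS} B.~Hajek and S.~Sankagiri, ``Community recovery in a preferential attachment graph,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019. Numbering follows arXiv:1801.06818.

\bibitem{Jordan} J.~Jordan, ``Geometric preferential attachment in non-uniform metric spaces,'' \emph{Electron. J. Probab.}, vol.~18, 2013.

\bibitem{WW} Y.~Wang and J.~Wang, ``Consistent hub community detection in ultra-sparse preferential-attachment networks,'' arXiv:2612.30402, 2026.

\bibitem{WX} J.~Wang and M.~Xu, ``Community detection on a randomly growing network,'' arXiv:2606.07447, 2026.

\bibitem{BV} A.~Ben-Hamou and V.~Velona, ``Inference in balanced community modulated recursive trees,'' arXiv:2305.15206, 2023.

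\bibitem{BBCS} N.~Berger, C.~Borgs, J.~T. Chayes, and A.~Saberi, ``Asymptotic behavior and distributional limits of preferential attachment graphs,'' \emph{Ann. Probab.}, vol.~42, 2014.

\bibitem{ABBP} N.~Antunes, S.~Banerjee, S.~Bhamidi, and V.~Pipiras, ``Attribute network models, stochastic approximation and network sampling,'' \emph{Ann. Appl. Probab.}, vol.~36, 2026.

\bibitem{MNS16} E.~Mossel, J.~Neeman, and A.~Sly, ``Belief propagation, robust reconstruction and optimal recovery of block models,'' \emph{Ann. Appl. Probab.}, vol.~26, 2016.

\bibitem{ACGP} E.~Abbe, E.~Cornacchia, Y.~Gu, and Y.~Polyanskiy, ``Stochastic block model entropy and broadcasting on trees with survey,'' arXiv:2101.12601, 2021.

\bibitem{YP} Q.~Yu and Y.~Polyanskiy, ``Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations,'' arXiv:2211.15242, 2022.

\bibitem{GP} Y.~Gu and Y.~Polyanskiy, ``Uniqueness of BP fixed point for the Potts model and applications to community detection,'' arXiv:2303.14688, 2023.

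\bibitem{MP} A.~Makur and Y.~Polyanskiy, ``Comparison of channels: criteria for domination by a symmetric channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.

\bibitem{BN} H.~Berestycki and L.~Nirenberg, ``On the method of moving planes and the sliding method,'' \emph{Bol. Soc. Brasil. Mat.}, vol.~22, 1991.

\bibitem{KRU} S.~Kudekar, T.~J. Richardson, and R.~L. Urbanke, ``Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\end{thebibliography}

\end{document}
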